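# On the Distance Between Optimal Averaged Hausdorff Archives and Nonsmooth Convex Pareto Fronts

Claude

*Autonomous unpublished manuscript*

**Abstract.** An archive of $m$ points that is optimal for the averaged Hausdorff distance $\Delta_2$ need not lie on the Pareto front. For a convex circular arc its distance from the front decays like $m^{-2}$. We study this distance for convex fronts of dimension $n=k-1$ in any number $k$ of objectives. The rim of the front must satisfy a mild regularity condition, but the front need not be smooth.

It is proven that the root mean square distance is $O(m^{-2/n})$ if and only if the front has finite Willmore energy. For nonflat polyhedral fronts its order is $m^{-3/(2n)}$, and all intermediate exponents occur. For two and three objectives the limit of the rescaled distance is determined exactly. This limit law also covers nonconvex fronts with square integrable curvature, provided that all dominated points are admissible. It shows that the sign of the mean curvature, where nonzero, decides whether a typical archive point is Pareto optimal.

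**Keywords:** Multi-objective optimization · Averaged Hausdorff distance · Optimal archives · Quantization · Willmore energy

## 1 Introduction

A quality indicator ranks finite approximations of a Pareto front, and its optimal archives show what an algorithm guided by it is asked to find. The averaged Hausdorff distance $\Delta_p=\max(\mathsf{GD}_p,\mathsf{IGD}_p)$ [1] is meant to reward archives that are close to the front and evenly spread. For two objectives and concave fronts its optimal archives are subsets of the front [2]. For three objectives there are algorithms [3], as well as numerical approximations of optimal distributions for related indicators [4].

But Rudolph, Schütze and Trautmann [5] found that the optimal $\Delta_2$-archive of a circularly convex front consists entirely of dominated points. They argued that this does little harm because the deviation decays quickly, with order $1/m^2$ according to their computations. Nonsymmetric convex fronts and three objectives were left open. The underlying question is for which fronts their conclusion is valid.

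Minimizing $\mathsf{IGD}_2$ means quantizing the surface measure of the front [6]. The leading term of the quantization error is known on manifolds [7, 8] and on rectifiable sets [9], and optimal configurations on Riemannian surfaces are asymptotically hexagonal [7]. However, this leading term depends only on the area of the front and does not reveal how far the points are from it. Quantizers confined to a surface are studied in [10], and unconfined ones in [11]. That averaging over a smooth curve causes a bias proportional to its curvature is familiar from principal curves [12].

Here, we consider $p=2$ and fronts of dimension $n=k-1$ with a regular rim (Definition 1). Archives may contain any point that is weakly dominated by the front. Let $Y_m$ be an optimal archive of size $m$ for a front $F$ of area $A$. Let $W(F)$ be the integral of the squared positive part of the mean curvature, with $W(F)=\infty$ if the curvature is not a square integrable function. For every convex front of this kind we prove
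$$\mathsf{GD}_2(Y_m,F)=O(m^{-2/n})\quad\Longleftrightarrow\quad W(F)<\infty .$$
More precisely, the deviation is bounded from both sides in terms of the curvature measure, smoothed at the spacing of the archive; the lower bound counts the curvature away from the rim (Theorem 1). For three objectives, and fronts that are convex or have square integrable curvature, Theorem 2 gives
$$\lim_{m\to\infty} m\cdot\mathsf{GD}_2(Y_m,F)=\frac{5}{36\sqrt3}\,\sqrt{A\,W(F)} .$$
The same quantities govern the loss in indicator value caused by insisting on Pareto optimal points.

The main difficulty is the lower bound for nonsmooth fronts. A ridge that runs along the boundaries of the Voronoi cells displaces no archive point, so we must show that an optimal archive cannot hide the curvature in this way. For $k\ge3$ we slide one side of such a ridge against the other. This step draws on the observation of Agrell and Allen [13] that shearing improves a product lattice, and on the averaging of opposite, slowly varying translations used in statistical mechanics [14]. No conjecture on the shape of optimal cells is needed.

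Section 2 collects auxiliary results, and Sect. 3 fixes the setting. The theorems are proven in Sect. 4. Section 5 concludes.

## 2 Mathematical Preliminaries

The tools in this section are classical or simple variants of classical results. We write $B(x,r)$ for open balls, $B_r=B(0,r)$, and $K^\delta$ for the closed $\delta$-neighborhood of a set $K$. The total variation of the Hessian in the trace norm is denoted by $|D^2u|$. If $u$ is convex, then $D^2u$ is a measure with positive semidefinite (p.s.d.) values and $|D^2u|=\Delta u$.

A convex function has a second order Taylor expansion at almost every point, and its pointwise Hessian $D^2u(x)$ is the density of the absolutely continuous part of $D^2u$ [15, Chap. 6]. The same holds for $W^{2,2}$-functions of at most two variables [16]. A sequence of convex functions that is bounded in $L^1$ on a ball has a locally uniformly convergent subsequence. Along it the gradients converge almost everywhere and the Hessians converge vaguely.

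**Lemma 1.** *Let $D\subset\mathbb R^n$ be open, of diameter at most $r$, and star-shaped with respect to a ball of radius $\alpha r$. Let $u$ be Lipschitz and convex, or let $n\le2$ and $u\in W^{2,2}(D)$. Then there is an affine function $\ell$ with*
$$\int_D|u-\ell|\le Cr^2\,|D^2u|(D),\qquad |u(x)-\ell(x)|\le Cr^{2-n}\,|D^2u|(D)$$
*whenever $B(x,\alpha r)\subset D$, where $C=C(n,\alpha)$.*

*Proof.* The first inequality is the Bramble–Hilbert lemma [17, Lemma 4.3.8], which extends to Hessian measures by dilation and mollification. The second follows from it. In the convex case we use that the modulus of a convex function at the center of a ball is at most a constant times its mean modulus on the ball. In the other case we use the embedding $W^{2,1}\subset L^\infty$ on balls of dimension $n\le2$. □

For a p.s.d. matrix $M$ with eigenvalues $\lambda_i$ let $S_2(M)=\sum_{i<j}\lambda_i\lambda_j$. It vanishes exactly if $M$ has rank at most one.

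**Lemma 2.** *If $u:\mathbb R^n\to\mathbb R$ is convex and Lipschitz and $\Omega$ is compact, then $\int_\Omega S_2\big(D^2u(B(x,r))\big)\,dx\le Cr^{2n}$ with $C$ independent of $r$.*

*Proof.* Let $u_r(x)$ be the mean of $u$ over $B(x,r)$. This function is convex and $C^{1,1}$, and $D^2u_r(x)=D^2u(B(x,r))/|B_r|$ almost everywhere. We have $S_2(D^2u_r)\le\det(I+D^2u_r)$. The integral of the determinant is the volume of the image of $\Omega$ under the injective map $x+\nabla u_r(x)$. This image lies in a bounded set independent of $r$. □

Let $G_1=1/12$ and $G_2=5/(36\sqrt3)$. Then $G_nI$ is the covariance matrix of the unit interval and of the regular hexagon of unit area, respectively. The next lemma is a form of the stability of Fejes Tóth's moment theorem (cf. [7, 18]).

**Lemma 3.** *Let $n\le2$. For every $\varepsilon>0$ there is $\eta>0$ with the following property. Let $D\subset\mathbb R^n$ be an interval or a parallelogram, and let $\Lambda\subset\mathbb R^n$ be finite and nonempty. Let $b$ be the number of Voronoi cells of $\Lambda$ in $D$ whose measure $a>0$ and covariance matrix $\Gamma$ satisfy $|a-1|+\|\Gamma-G_nI\|>\varepsilon$. Then*
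$$\int_D d(x,\Lambda)^2\,dx+2G_n|\Lambda|\ \ge\ (n+2)\,G_n|D|+\eta\, b .$$

*Proof.* For $n=1$ sum the identity $a^3/12+1/6-a/4=(a-1)^2(a+2)/12$ over the cells.

For $n=2$ we use two classical facts [18, Lemmas 2.3 and 2.6]. The cells have at most six sides on average, and a convex $j$-gon of area $a$ has second moment at least $q_ja^2$, where
$$q_j=\frac{3\cot(\pi/j)+\tan(\pi/j)}{6j},\qquad q_6=2G_2 .$$
Applying the second fact after an area preserving linear map that makes $\Gamma$ scalar gives $2\sqrt{\det\Gamma}\ge q_ja$. For $j=3,\dots,7$ the rounded values of $1/q_j$ are $5.196,\ 6,\ 6.178,\ 6.235,\ 6.258$, and $1/q_j<2\pi$ for all $j$. Hence $1/q_j\le1/q_6+(j-6)/25-\mathbf 1_{j\ne6}/100$. Completing a square yields
$$\begin{aligned}a\operatorname{tr}\Gamma+q_6-2q_6a+\frac{q_6^2(j-6)}{25}\ \ge\ &a\big(\operatorname{tr}\Gamma-2\sqrt{\det\Gamma}\big)+a\big(2\sqrt{\det\Gamma}-q_ja\big)\\&+q_j\Big(a-\frac{q_6}{q_j}\Big)^2+\frac{q_6^2}{100}\mathbf 1_{j\ne6}.\end{aligned}$$
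All four terms on the right are nonnegative. If their sum tends to zero, then eventually $j=6$, and $a\to1$, $\Gamma\to G_2I$. Each cell contributes at least $a\operatorname{tr}\Gamma$ to the integral, so summation proves the claim. □

## 3 Averaged Hausdorff Distance and Curvature

All $k=n+1\ge2$ objectives are minimized, and all distances are Euclidean. A *front* is a compact set $F\subset\mathbb R^k$ of mutually nondominated points. The region that it weakly dominates is $Z=F+\mathbb R^k_+$.

We use orthonormal coordinates $(x,s)\in\mathbb R^n\times\mathbb R$ whose last axis has direction $(1,\dots,1)$, and write $\bar z$ for the first $n$ coordinates of $z$. The orthant $\mathbb R^k_+$ is the epigraph of a $\sqrt n$-Lipschitz function. Therefore $Z$ is the epigraph of a $\sqrt n$-Lipschitz function $u:\mathbb R^n\to\mathbb R$. With $U(x)=(x,u(x))$ we have $F=U(\Omega)$ for a compact set $\Omega$. The surface measure on $F$ is $d\sigma=J\,dx$ with $J=\sqrt{1+\|\nabla u\|^2}\le\sqrt k$, and $A=\sigma(F)$.

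**Definition 1.** *The front has a* regular rim *if $\Omega$ is the closure of a bounded connected Lipschitz domain $\Omega^\circ$, and near each boundary point a $C^1$ change of coordinates makes $\Omega$ coincide locally with a convex body. The front is* convex *if $Z$ is convex, and* flat *if $u$ is affine on $\Omega$.*

The rim is regular if $\Omega$ is a convex body, a $C^1$-domain or a $C^1$-diffeomorphic image of a simplex. This includes all connected bi-objective fronts with more than one point, and the spherical fronts in any dimension. Cusps and re-entrant corners of the rim are excluded, whereas ridges and vertices of the front are allowed.

**Definition 2** (see [1, 5]). *For a finite nonempty set $Y\subset Z$ let*
$$\mathsf{GD}_2(Y,F)^2=\frac1{|Y|}\sum_{y\in Y}d(y,F)^2,\qquad \mathsf{IGD}_2(Y,F)^2=\frac1A\int_Fd(z,Y)^2\,d\sigma(z)$$
*and $\Delta_2=\max(\mathsf{GD}_2,\mathsf{IGD}_2)$. An* optimal archive *$Y_m$ minimizes $\Delta_2(Y,F)$ among all $Y\subset Z$ with $|Y|\le m$. The* price of Pareto optimality *is*
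$$P_m=\min_{Y\subset F,\,|Y|\le m}\Delta_2(Y,F)^2-\Delta_2(Y_m,F)^2 .$$

From now on the rim is regular and at least one of the following holds:

- **(C)** $F$ is convex.
- **(S)** $n\le2$ and $u\in W^{2,2}(\Omega^\circ)$.

In both cases the mean curvature
$$H=\frac{\operatorname{tr}(g^{-1}D^2u)}{nJ},\qquad g=I+\nabla u\,\nabla u^{\mathsf T},$$
is defined almost everywhere. It is nonnegative for convex fronts. Let $\mu$ be the restriction of $|D^2u|$ to $\Omega^\circ$, and let $h=(A/m)^{1/n}$ be the mean spacing of $m$ points.

**Definition 3.** *The (one-sided)* Willmore energy *is $W(F)=\int_FH_+^2\,d\sigma$ if $u\in W^{2,2}(\Omega^\circ)$, and $W(F)=\infty$ otherwise. The* smoothed energy *of a set $K\subset\mathbb R^n$ is*
$$W_h(K)=\int_K\kappa_1(x)^2\,dx,\qquad\text{where}\quad\kappa_r(x)=h^{-n}\mu(B(x,rh)).$$

Positive constants $c,C$ may depend on $F$ but not on $m$ or the archive, and $m$ is always sufficiently large. For $r\ge1$ the value $\kappa_r(x)$ is at most $C_r$ times the mean of $\kappa_1$ over $B(x,(r+1)h)$. Consequently
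$$\int_K\kappa_r^2\,dx\le C_r\,W_h\big(K^{(r+1)h}\big).\tag{1}$$
If $u\in W^{2,2}(\Omega^\circ)$, then $W_h(\mathbb R^n)\le C$. Under (C) the divergence theorem gives $\kappa_1\le C/h$, and $\int\kappa_1\le C$. Thus in all cases
$$W_h(\mathbb R^n)\le C/h.\tag{2}$$

## 4 Deviation of Optimal Archives

As in [5], we minimize $\mathsf{IGD}_2$ and check afterwards that $\mathsf{GD}_2$ is smaller. Section 4.1 reduces the problem to the heights of the cell centroids above the front and bounds these by the curvature. Sections 4.2 and 4.3 prove the reverse bound. The two bounds are combined in Sect. 4.4, and the limit for $k\le3$ is computed in Sect. 4.5.

### 4.1 Cells and Centroids

Let $E(Y)=\int_Fd(z,Y)^2d\sigma$. A *$Z$-minimizer* minimizes $E$ among the subsets of $Z$ with at most $m$ points, and an *$F$-minimizer* does so among the subsets of $F$. Both exist by compactness and have exactly $m$ points. The word *minimizer* refers to either kind.

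Given a minimizer $Y$, let $y(x)$ be a point of $Y$ nearest to $U(x)$, with ties broken by a fixed order. The *cell* of $y$ is $V_y=\{x\in\Omega:y(x)=y\}$, and its mass is $w_y=\int_{V_y}J\,dx$. The following estimates are of a well known type (cf. [8]).

**Lemma 4.** *There are $c_1,C_1>0$ such that every minimizer $Y$ is $c_1h$-separated, satisfies $d(z,Y)\le C_1h$ for all $z\in F$, and has $ch^n\le w_y\le Ch^n$ for all $y\in Y$. Moreover, $E(Y)\ge ch^2$.*

*Proof.* A grid gives $E(Y)\le Ch^2$. Balls of radius $ch$ around the points of $Y$ cover at most half of $F$, so $E(Y)\ge ch^2$. Inserting into any set a point of $F$ at distance at least $r\le1$ from it lowers $E$ by at least $cr^{n+2}$.

At least $m/2$ cells have mass at most $4h^n$ and contribute at most $Ch^{n+2}$ to $E$. Among their points there are two, $y$ and $\tilde y$, whose nearest points on $F$ are within $Ch$ of each other. Say $d(y,F)\ge d(\tilde y,F)$. Then $\|z-\tilde y\|\le3\|z-y\|+Ch$ for $z\in F$, so deleting $y$ costs at most $Ch^{n+2}$. Since relocating $y$ cannot lower $E$, we obtain $d(z,Y)\le C_1h$ on $F$, and hence $w_y\le Ch^n$.

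Conversely, some point of $F$ has distance at least $ch$ from $Y$. Therefore deleting any $y\in Y$ must cost at least $ch^{n+2}$. For $z\in U(V_y)$ there is a point of $F$ at distance $3C_1h$ from $z$, and its nearest archive point is not $y$. So $d(z,Y\setminus\{y\})\le4C_1h$, and the deletion costs at most $Ch^2w_y$. If another point $\tilde y$ is within $h$ of $y$, it also costs at most $Ch^{n+1}\|y-\tilde y\|$. The remaining claims follow. □

In particular, cells have diameter at most $2C_1h$. Let $x_y$ and $\Gamma_y$ be the mean and covariance matrix of the probability measure $J\,dx/w_y$ on $V_y$. The centroid of $U(V_y)$ is $z_y=(x_y,\,u(x_y)+t_y)$, where
$$t_y=\frac1{w_y}\int_{V_y}uJ\,dx-u(x_y).$$
The *height* $t_y$ does not change if an affine function is subtracted from $u$ while the weight $J$ is kept. Under (C) it is nonnegative. Put $\delta_y=d(z_y,F)$ if $t_y>0$ and $\delta_y=0$ otherwise, and define
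$$T(Y)=h^{-4}\sum_{y\in Y}w_y\delta_y^2=\int_\Omega\big(\delta_{y(x)}/h^2\big)^2J\,dx .$$
For every $z\in\mathbb R^k$ we have
$$\int_{V_y}\|U-z\|^2J\,dx=\int_{V_y}\|U-z_y\|^2J\,dx+w_y\|z-z_y\|^2.\tag{3}$$
Hence $y$ is a point of $Z$, respectively of $F$, that is nearest to $z_y$.

**Lemma 5.** *For every point $y$ of a minimizer:*

*(a) $B(x_y,ch)\subset\Omega$.*

*(b) $|t_y|/\sqrt k\le d(z_y,F)\le|t_y|$ and $\|y-z_y\|\le|t_y|$.*

*(c) $|t_y|\le Ch^2\kappa_C(x)$ for all $x\in V_y$.*

*(d) $\delta_y^2=d(z_y,F)^2-d(z_y,Z)^2$. For a $Z$-minimizer, $d(y,F)=\delta_y$.*

*Proof.* (a) Only cells near $\partial\Omega$ need attention. Each lies well inside one of finitely many $C^1$-charts $\psi$ in which $\Omega$ coincides with a convex body. The part of $\psi(V_y)$ within $\varepsilon h$ of the boundary of this body has mass at most $C\varepsilon h^n$. Since $w_y\ge ch^n$, the mean distance from the boundary is at least $ch$. This distance is concave on the body, so the barycenter of $\psi(V_y)$ also has distance at least $ch$ from the boundary. The barycenter differs from $\psi(x_y)$ by $o(h)$, which proves (a).

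(b) We have $U(x_y)\in F$ by (a), and the function $s-u(x)$ is $\sqrt k$-Lipschitz and vanishes on $F$.

(c) Since $\Omega^\circ$ is a Lipschitz domain, $\Omega^\circ\cap B(x_y,3C_1h)$ is contained in an open set $D\subset\Omega^\circ\cap B(x_y,Ch)$ that is star-shaped with respect to a ball of radius $ch$. Apply Lemma 1 and (a).

(d) If $t_y\ge0$, then $z_y\in Z$ and the claim is clear. If $t_y<0$, then (S) holds, and (c) with the Cauchy–Schwarz inequality gives $|t_y|=o(h)$ uniformly in $y$. The points of $Z$ nearest to $z_y$ lie on the graph of $u$ within distance $|t_y|$ of $z_y$. By (a) they belong to $F$. □

**Lemma 6.** *Every minimizer satisfies $T(Y)\le CW_h(\mathbb R^n)$. For large $m$ the optimal archives $Y_m$ are the $Z$-minimizers. If $Y'_m$ is an $F$-minimizer, then*
$$\mathsf{GD}_2(Y_m,F)^2\asymp h^4\,T(Y_m),\qquad h^4\,T(Y'_m)\le A\,P_m\le h^4\,T(Y_m).\tag{4}$$

*Proof.* The first claim follows from Lemma 5(b), (c) and (1). For a $Z$-minimizer, Lemmas 4 and 5(d) give $\mathsf{GD}_2^2\asymp h^4T$. By (2) this is at most $Ch^3$, whereas $\mathsf{IGD}_2^2\ge ch^2$. Thus $\Delta_2=\mathsf{IGD}_2$ at every $Z$-minimizer. As $\Delta_2\ge\mathsf{IGD}_2$ for all sets, the second claim follows, and $AP_m=E(Y'_m)-E(Y_m)$.

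Now keep the cells of $Y_m$ and replace each $y$ by a point of $F$ nearest to $z_y$. Likewise, keep the cells of $Y'_m$ and use the points of $Z$ nearest to their centroids. Equation (3) and Lemma 5(d) give the two bounds on $P_m$. □

The core of this work is the converse of the first claim.

**Proposition 1.** *Assume (C), and let $K\subset\Omega^\circ$ be compact. There is $C_K$ such that $W_h(K)\le C_K\,(T(Y)+1)$ for all minimizers $Y$ of sufficiently large size.*

Note that $T(Y)\asymp h^{n-4}\sum_yt_y^2$ under (C).

### 4.2 Proof of Proposition 1 for Three or More Objectives

We first show that a large flat wall between cells is never optimal. In the next lemma, $U$ and $J$ belong to the function $u$ named in it.

**Lemma 7.** *Let $n\ge2$. There is $\rho>4C_1+4$, depending only on $n,c_1,C_1$, with the following property. Let $\nu,\tau\in\mathbb R^n$ be orthonormal, let $|a|\le1$, and let $u$ be $\sqrt n$-Lipschitz on $B_\rho$ with $\partial_\tau u$ constant. Let a finite $c_1$-separated set $Y\subset\mathbb R^k$ be partitioned into $Y^+$ and $Y^-$. Suppose that $f^\pm(x)=d(U(x),Y^\pm)^2$ satisfy*
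$$f^\pm\le\min(f^\mp,C_1^2)\quad\text{on}\quad B^\pm=\{x\in B_\rho:\pm(x\cdot\nu-a)>0\}.$$
*Then $\int_{B_\rho}d(U(x),Y)^2J\,dx$ can be strictly decreased by arbitrarily small displacements, parallel to $e=(\tau,\partial_\tau u)$, of the points with $\bar y\in B_{\rho/2}$.*

*Proof.* Constants in this proof do not depend on $\rho$. Take a smooth $\varphi:\mathbb R^n\to[0,1]$ with support in $B_{\rho/2}$, equal to $1$ on $B_{\rho/4}$, and with $\|\nabla\varphi\|\le5/\rho$. For small $|s|$ move every $y\in Y^+$ to $y+s\varphi(\bar y)e$. Let $f_s^+(x)$ be the squared distance from $U(x)$ to the moved set.

*Cost of the deformation.* The map $x\mapsto x+s\varphi(x)\tau$ is a diffeomorphism of $B^+$. It preserves $J$ and changes $U(x)$ by $s\varphi(x)e$. Let $y(x)\in Y^+$ be nearest to $U(x)$, and put $\zeta(x)=\varphi(x)-\varphi(\bar y(x))$, so that $|\zeta|\le5C_1/\rho$ on $B^+$. A change of variables gives
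$$\int_{B^+}f_s^+J\,dx\le\int_{B^+}\|U(x)-y(x)+s\zeta(x)e\|^2\,(1+s\,\partial_\tau\varphi)\,J\,dx .$$
The right side is a cubic polynomial in $s$. The integrand of its quadratic coefficient is $\big(\zeta^2\|e\|^2+2\zeta\,\partial_\tau\varphi\,(U-y)\cdot e\big)J=O(\rho^{-2})$. Hence
$$\frac12\int_{B^+}(f_s^++f_{-s}^+)J\,dx\le\int_{B^+}f^+J\,dx+Cs^2\rho^{n-2}.\tag{5}$$

*Gain at the wall.* Let $D=\{x\in B_{\rho/8}:x\cdot\nu=a\}$. By continuity $f^+=f^-\le C_1^2$ on the wall $\{x\in B_\rho: x\cdot\nu=a\}$. If $\rho$ is large, only points with $\varphi(\bar y)=1$ matter on the slab $D+[-1,1]\nu$, so $f_s^+(x)=f^+(x-s\tau)$ there. The function $\psi_s=f_s^+-f^-$ is $C$-Lipschitz on the slab, and
$$\psi_s(x)=f^-(x-s\tau)-f^-(x)\qquad(x\in D).$$
Using $\min(f_s^+,f^-)$ instead of $f_s^+$ on $B^+$ and $f^-$ on $B^-$ saves $(\psi_s)_+$ on $B^+$ and $(-\psi_s)_+$ on $B^-$. Integration along the normals of $D$ shows that the total saving is at least $c\int_D\psi_s^2$. By Fatou's lemma,
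$$\liminf_{s\to0}s^{-2}\int_D\psi_s^2\ge\int_D(\partial_\tau f^-)^2 .$$
On a unit segment in $D$ parallel to $\tau$, the function $f^-$ is the minimum of parabolas with common leading coefficient $\|e\|^2\ge1$. By separation at most $C$ of them are relevant. Their differences are affine, so one of them is minimal on an interval of length at least $1/C$. Thus the integral of $(\partial_\tau f^-)^2$ over the segment is at least $c$, and its integral over $D$ is at least $c\rho^{n-1}$.

Together with (5), the change of the energy, averaged over $s$ and $-s$, is at most $s^2\big(C\rho^{n-2}-c\rho^{n-1}+o(1)\big)$ as $s\to0$. This is negative for large $\rho$. □

The next lemma says that curvature which is not detected by the heights must bend the front in two directions. Lemma 2 limits the total amount of such curvature. Put $R=3\rho$.

**Lemma 8.** *Assume (C) and $n\ge2$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that every minimizer and every $x$ with $B(x,Rh)\subset\Omega^\circ$ satisfy*
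$$\kappa_1(x)^2\le\varepsilon\,\kappa_R(x)^2+C_\varepsilon\Big(h^{-4}\!\!\sum_{x_y\in B(x,Rh)}\!\!t_y^2+h^{-2n}S_2\big(D^2u(B(x,Rh))\big)\Big).\tag{6}$$

*Proof.* Translating $U(x)$ to the origin and magnifying by $1/h$ multiplies every term by $h^2$ and gives the same inequality with $h=1$. If the claim is false, we thus obtain rescaled functions $u_j$ and minimizers $Y_j$ such that $\theta_j=\Delta u_j(B_1)$ satisfies
$$\theta_j^2>\varepsilon\,\big(\Delta u_j(B_R)\big)^2+j\Big(\sum_{x_y\in B_R}t_y^2+S_2\big(D^2u_j(B_R)\big)\Big).\tag{7}$$
Here $0<\theta_j\le C$. We pass to subsequences without further mention. Then $\theta_j\to\theta\ge0$, $u_j\to u_\infty$ locally uniformly, and $J_j\to J_\infty$ almost everywhere.

*The limit bends in one direction.* By (7) and Lemma 1 there are affine $\ell_j$ such that $v_j=(u_j-\ell_j)/\theta_j$ is bounded in $L^1(B_R)$. So $v_j$ converges locally uniformly in $B_R$ to a convex function $v$ with $\Delta v(\overline{B_1})\ge1$. The matrices $D^2v_j(B_R)$ converge to a nonzero p.s.d. matrix $M$, and $S_2(M)=0$ by (7). Let the unit vector $\nu$ span the range of $M$. Since $D^2v(B_R)\le M$, the measure $D^2v\,\tau$ vanishes for every $\tau\perp\nu$. Hence, up to an affine function, $v(x)=v_0(x\cdot\nu)$ on $B_R$. Since $D^2u_\infty=\theta D^2v$, the derivative $\partial_\tau u_\infty$ is also constant on $B_R$ for every $\tau\perp\nu$.

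*The limit is affine on cells.* Consider the points of $Y_j$ with $x_y\in B_{2\rho}$. Their cells cover $B_\rho$ and lie in a fixed compact subset of $B_R$. By Lemma 4 we may assume that their number is constant and that they converge to the points of a $c_1$-separated set $Y$. This set lies on the graph of $u_\infty$, by (7) and Lemma 5(b). We may also assume that the corresponding densities $J_j\mathbf 1_{V_y}$ converge weakly* to densities $\chi_y$, $y\in Y$, of positive mass. Their supports cover $B_\rho$. For $x\in\operatorname{supp}\chi_y$, the point $y$ is nearest to $U_\infty(x)$ in $Y$ and within distance $C_1$ of it.

The mean of $v_j$ over a cell exceeds its value at the barycenter by $t_y/\theta_j$, which tends to zero by (7). So $v$ attains equality in Jensen's inequality for the normalized density $\chi_y$. Therefore $v$ is affine on the convex hull of $\operatorname{supp}\chi_y$.

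*A flat wall appears.* It follows that $v_0$ is piecewise affine on $(-\rho,\rho)$. As $\Delta v(\overline{B_1})\ge1$, it has a kink at some $a\in[-1,1]$. No set $\operatorname{supp}\chi_y$ can have points strictly on both sides of $\{x\cdot\nu=a\}$. Partition $Y$ according to the side on which this support lies. Then Lemma 7 applies to $u_\infty$ and strictly lowers the energy on $B_\rho$.

The displaced points still lie on the graph of $u_\infty$ over $B_\rho$. For each new position $U_\infty(\xi)$, replace the corresponding point of $Y_j$ by $U_j(\xi)$, which belongs to the rescaled front. By dominated convergence this lowers the energy on $B_\rho$ for large $j$. The energy outside $B_\rho$ does not increase, because the cells of the replaced points lie in $B_\rho$. This contradicts the minimality of $Y_j$. □

Now integrate (6) over $K$, apply (1) and Lemma 2, and choose $\varepsilon=1/(2C_R)$. As long as $K^{Rh}\subset\Omega^\circ$, this gives
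$$W_h(K)\le\tfrac12W_h\big(K^{(R+1)h}\big)+C\,(T(Y)+1)$$
with $C$ independent of $K$. For fixed $K$ and large $m$ we can iterate this inequality $\lceil\log_2(1/h)\rceil$ times inside $\Omega^\circ$. The remaining term is bounded by (2). This proves Proposition 1 for $n\ge2$. □

### 4.3 Proof of Proposition 1 for Two Objectives

For $n=1$ a wall is a point and nothing can slide along it. Instead we shift the cells across the corners. Parametrize $F$ by arc length as $\gamma(s)$. The tangent angle $\vartheta=\arctan u'$ is nondecreasing with values in $[-\pi/4,\pi/4]$. Its increments lie between one half of the corresponding values of $\mu$ and these values themselves.

**Lemma 9.** *Assume (C) and $n=1$. If $K$ is a compact interval, $\delta\ge\sqrt h$ and $K^\delta\subset\Omega^\circ$, then every minimizer satisfies*
$$W_h(K)\le C/\delta+C\,W_h(K^\delta)^{3/4}\,T(Y)^{1/4}.$$

*Proof.* *Choice of a window.* Each of the two components of $K^{2\delta/3}\setminus K^{\delta/3}$ contains an interval of length $20C_1h$ and $\mu$-measure $O(\sqrt h)$. Let $x_0$ be its center. Over this interval $\vartheta$ varies by $o(1)$, and $F$ is within $o(h)$ of a tangent line. By Lemma 5(b), so are the points whose cells come within $4C_1h$ of $x_0$. For two such points $y,\tilde y$, separation implies that $\|\gamma-y\|^2-\|\gamma-\tilde y\|^2$ is strictly monotone over the interval. Thus one of their cells lies to the left of the other. In particular, no cell has points on both sides of $\sup V_{y(x_0)}$.

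We obtain an interval $I$ with $K^{\delta/3}\subset I\subset K^{2\delta/3}$ that is, up to its endpoints, the union of some number $N$ of cells. Write the length of the arc $U(I)$ as $N\lambda$, so that $\lambda\asymp h$. Let $E_I$ be the contribution of these cells to $E(Y)$.

*Lower bound for $E_I$.* Fix one of the cells, regard it as a set $V$ of arc length parameters, and put $\theta_y=\mu(B(x_y,3C_1h))$. Take a supporting line of $Z$ at $U(x_y)$. Let $p$ be the coordinate along this line and $q\ge0$ the distance from it. Along $\gamma$ we have $p'=\cos\alpha$ and $q'=\sin\alpha$, where $|\alpha|\le\pi/2$ everywhere and $|\alpha|\le\theta_y$ on $V$. Moreover, $\int_Vq\,ds\le w_yt_y$.

The function $q$ is monotone on each side of the point of contact. The integral of the identity over a subset of $[0,\infty)$ of measure $b$ is at least $b^2/2$. Changing variables on both sides therefore gives
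$$\Big(\int_V|q'|\,ds\Big)^2\le4\int_Vq\,|q'|\,ds\le4\theta_yw_yt_y .$$
Since $1-\cos\alpha\le\sin^2\alpha\le\theta_y|q'|$ on $V$, the set $p(\gamma(V))$ has measure at least $w_y-2\theta_y^{3/2}(w_yt_y)^{1/2}$. A linear set of measure $b$ has second moment at least $b^3/12$ about any point. Hence the cell contributes at least $w_y^3/12-Ch^{5/2}\theta_y^{3/2}t_y^{1/2}$.

For the cells in $I$ we have $\sum\theta_y^2\le ChW_h(K^\delta)$ by (1), and $\sum t_y^2\le Ch^3T(Y)$. Jensen's and Hölder's inequalities yield
$$E_I\ge N\lambda^3/12-Ch^4\,W_h(K^\delta)^{3/4}\,T(Y)^{1/4}.\tag{8}$$

*Upper bound for $E_I$.* Let $s\in[0,N\lambda]$ parametrize $U(I)$, and put $\varphi(s)=\min\{1,\,6s/\delta,\,6(N\lambda-s)/\delta\}$. For $b\in[0,1]$ cut the arc at
$$s_i=i\lambda+b\lambda\,\varphi(i\lambda),\qquad i=0,\dots,N,$$
and replace the $N$ points by the midpoints $\gamma(r_i)$ of the subarcs. This is admissible for both kinds of minimizers. The lengths $\lambda_i$ of the subarcs have mean $\lambda$. Only $O(\delta/h)$ of them differ from $\lambda$, each by $O(h^2/\delta)$. Thus $\sum\lambda_i^3\le N\lambda^3+Ch^4/\delta$.

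The $i$-th subarc costs at most $\lambda_i^3/12$, and curvature lowers this cost because
$$(s-r_i)^2-\|\gamma(s)-\gamma(r_i)\|^2=\int_{r_i}^s\!\int_{r_i}^s\big(1-\cos(\vartheta(\xi)-\vartheta(\xi'))\big)\,d\xi\,d\xi' .$$
Let $\beta(s)=\vartheta(s+\lambda/8)-\vartheta(s)$. If $\lambda_i=\lambda$ and $s-r_i\in[3\lambda/8,\lambda/2]$, the double integral is at least $c\lambda^2\beta(r_i+\lambda/8)^2$. So the subarc saves at least $c\lambda^3\beta(r_i+\lambda/8)^2$.

As $b$ runs through $[0,1]$, the points $r_i+\lambda/8$ of these subarcs sweep the arc over $K^{\delta/12}$ with speed $\lambda$. The mean saving is therefore at least $c\lambda^2\int\beta^2ds$, integrated over that arc. For $x\in K$, the value $\mu(B(x,h))$ is at most twice the sum of a bounded number of translates of $\beta$. Hence the mean saving is at least $ch^4W_h(K)$, and minimality gives
$$E_I\le N\lambda^3/12+Ch^4/\delta-ch^4W_h(K).$$
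Comparison with (8) proves the lemma. □

By Young's inequality, Lemma 9 implies
$$W_h(K)\le\tfrac1{16}W_h(K^\delta)+C\,(T(Y)+1/\delta).$$
Enlarge $K$ to an interval and fix $\delta_0$ with $K^{\delta_0}\subset\Omega^\circ$. Iterate with $\delta=2^{-j}\delta_0$ for $j=1,\dots,\lceil\frac14\log_2(1/h)\rceil$. These values exceed $\sqrt h$ for large $m$. The error terms form convergent geometric series, and the remaining term is bounded by (2). This proves Proposition 1 for $n=1$. □

### 4.4 Order of the Deviation for Convex Fronts

Consider any sequence of minimizers with $m\to\infty$. At every $x\in\Omega^\circ$ where $u$ has a second order Taylor expansion, Lemma 4 gives
$$t_{y(x)}=\tfrac12\operatorname{tr}\big(D^2u(x)\,\Gamma_{y(x)}\big)+o(h^2).\tag{9}$$

**Lemma 10.** *Assume (C). If $W(F)=\infty$, then $T(Y)\to\infty$ along every such sequence. If $F$ is not flat, then $T(Y)\ge c$ for all minimizers of large size.*

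*Proof.* The probability measure on a cell has density at most $Ch^{-n}$ and support of diameter at most $2C_1h$. Hence $\Gamma_y\ge ch^2I$. Equation (9) and Fatou's lemma give
$$\liminf T(Y)\ge c\int_\Omega\big(\operatorname{tr}D^2u(x)\big)^2dx.\tag{10}$$
Suppose that $T(Y)$ is bounded along a subsequence. By Proposition 1, $\kappa_1$ is then bounded in $L^2(K)$ for every compact $K\subset\Omega^\circ$. Since $\kappa_1\,dx$ converges vaguely to $|B_1|\,\mu$, the measure $\mu$ is absolutely continuous. By (10) its density lies in $L^2(\Omega)$. Thus $u\in W^{2,2}(\Omega^\circ)$ and $W(F)<\infty$, which proves the first claim. If $W(F)<\infty$ and $F$ is not flat, the right side of (10) is positive. The second claim follows. □

**Theorem 1.** *Let $F\subset\mathbb R^{n+1}$, $n\ge1$, be a convex front with regular rim, and let $K\subset\Omega^\circ$ be compact. There are $c_K,C>0$ such that for all sufficiently large $m$ every optimal archive satisfies*
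$$c_K\,h^4\,W_h(K)\ \le\ \mathsf{GD}_2(Y_m,F)^2\ \le\ C\,h^4\,W_h(\mathbb R^n).$$
*Moreover:*

*(a) If $W(F)<\infty$ and $F$ is not flat, then $\mathsf{GD}_2(Y_m,F)\asymp m^{-2/n}$.*

*(b) If $W(F)=\infty$, then $m^{2/n}\,\mathsf{GD}_2(Y_m,F)\to\infty$.*

*(c) Always $\mathsf{GD}_2(Y_m,F)=O(m^{-3/(2n)})$. This is the exact order if $u$ is piecewise affine on $\Omega$ and $F$ is not flat.*

*All statements remain true with $\sqrt{P_m}$ in place of $\mathsf{GD}_2(Y_m,F)$.*

*Proof.* By (4) it suffices to estimate $T(Y)$ for both kinds of minimizers. The upper bound is in Lemma 6. If $F$ is flat, then $\mu=0$ and the lower bound is trivial. Otherwise Lemma 10 gives $T(Y)+1\le CT(Y)$, and Proposition 1 gives the lower bound.

Part (a) follows from Lemma 10 and the boundedness of $W_h(\mathbb R^n)$. Part (b) is Lemma 10. The upper bound in (c) follows from (2). In the piecewise affine case, $\mu$ is a positive multiple of the $(n-1)$-dimensional measure on a hyperplane inside a suitable closed ball $K\subset\Omega^\circ$. Thus $W_h(K)\ge c/h$. □

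All intermediate exponents occur. Let $\Omega$ be a cube and $u(x)=v_0(x_1)$ on $\Omega$, where $|v_0'|<1/\sqrt n$ and $v_0''$ is a multiple of the natural measure on a self-similar Cantor set of dimension $s\in(0,1)$. The graph is a convex front, and $\kappa_1$ has order $h^{s-1}$ on a set of measure of order $h^{1-s}$. Both smoothed energies in Theorem 1 then have order $h^{s-1}$ for suitable $K$, so that
$$\mathsf{GD}_2(Y_m,F)\asymp m^{-(3+s)/(2n)} .$$

### 4.5 Limit Law for Two and Three Objectives

It remains to determine the covariance in (9). On Riemannian surfaces the shape of most cells is known from [7]. Our metric is only measurable and our points may leave the surface, so we give a proof.

**Lemma 11.** *Let $n\le2$. Along every sequence of minimizers with $m\to\infty$,*
$$h^{-n}w_{y(x)}\to1\quad\text{and}\quad h^{-2}\Gamma_{y(x)}\to G_n\,g(x)^{-1}\qquad\text{in measure on }\Omega .$$

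*Proof.* Fix $\varepsilon\in(0,1)$ and a large number $L$, and divide $\mathbb R^n$ into cubes $Q$ of side $Lh$. Let $Q^*=Q^{(4C_1+4)h}$. Call $Q$ *good* if $Q^*\subset\Omega$ and there is an affine $\ell_Q$ with
$$h^{-1}\sup_{Q^*}|u-\ell_Q|+\frac1{|Q^*|}\int_{Q^*}\|\nabla u-\nabla\ell_Q\|\le\varepsilon_m .$$
By the theorems of Rademacher and Lebesgue we can choose $\varepsilon_m\to0$ so that the other cubes meeting $\Omega$ have total measure $o(1)$. For a good cube put $U_Q(x)=(x,\ell_Q(x))$ and $D_Q=U_Q(Q)$. Then $|D_Q|=\sigma(U(Q))+o(h^n)$.

For an upper bound on the energy, tile the graph of $\ell_Q$ by intervals or regular hexagons of measure $(1+\varepsilon)h^n$. Move the centers of the tiles that meet $D_Q$ vertically onto $F$. Put one further point on $F$ over each remaining cube that meets $\Omega$. This uses at most $m/(1+\varepsilon)+Cm/L+o(m)\le m$ points if $L$ is large. Each tile costs at most $nG_n(1+\varepsilon)^{1+2/n}h^{n+2}+o(h^{n+2})$, and the remaining cubes cost $o(h^2)$ in total. As $\varepsilon$ is arbitrary,
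$$h^{-n-2}E(Y)\le nG_n\,m+o(m).\tag{11}$$

Now let $Q$ be good. By Lemma 5(b), the points of $Y$ whose cells meet $Q$ lie within $o(h)$ of the graph of $\ell_Q$. Let $\Lambda_Q$ be the set of their orthogonal projections onto it. If $N_Q$ cells are contained in $Q$, then $|\Lambda_Q|\le N_Q+CL^{n-1}$. Passing from $U(x)$ and these points to $U_Q(x)$ and $\Lambda_Q$ changes distances by $o(h)$. Since $\Lambda_Q$ is $ch$-separated, the nearest point can change only within $o(h)$ of a bisector. Hence $U_Q(V_y\cap Q)$ differs from the corresponding Voronoi cell in $D_Q$ by a set of measure $o(h^n)$.

Apply Lemma 3 after magnifying by $1/h$, and let $b_Q$ be the number of exceptional cells. We obtain
$$h^{-n-2}\int_Qd(U,Y)^2J\,dx+2G_nN_Q\ \ge\ (n+2)G_n\,h^{-n}\sigma(U(Q))+\eta\,b_Q-CL^{n-1}-o(1).$$
There are at most $Cm/L^n$ good cubes, and $\sum N_Q\le m$. Summation and (11) give $\eta\sum b_Q\le Cm/L+o(m)$.

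The cells that are not contained in a good cube have total measure at most $C/L+o(1)$. So outside a set of measure $C(1+1/\eta)/L+o(1)$, the quantities $h^{-n}w_{y(x)}$ and $h^{-2}\Gamma_{y(x)}$ are within $C\varepsilon+o(1)$ of $1$ and $G_n(I+\nabla\ell_Q\nabla\ell_Q^{\mathsf T})^{-1}$, respectively. Finally, $\nabla\ell_Q-\nabla u\to0$ in measure. Let $m\to\infty$, then $L\to\infty$, and then $\varepsilon\to0$. □

**Theorem 2.** *Let $n\in\{1,2\}$, and let $F\subset\mathbb R^{n+1}$ be a front with regular rim that is convex or satisfies $u\in W^{2,2}(\Omega^\circ)$. Put $\omega_1=1/24$ and $\omega_2=5/(36\sqrt3)$. Every sequence of optimal archives $Y_m\subset Z$ has the following properties.*

*(a) $h^{-2}\,d(y(x),F)\to\omega_nH_+(x)$ in measure on $\Omega$.*

*(b) In $[0,\infty]$,*
$$\lim_{m\to\infty}m^{4/n}\,\mathsf{GD}_2(Y_m,F)^2=\lim_{m\to\infty}m^{4/n}P_m=\omega_n^2\,A^{4/n-1}\,W(F).$$

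*(c) If $H\ne0$ almost everywhere, the fraction $|Y_m\cap F|/m$ of Pareto optimal points converges to $\sigma(\{H<0\})/A$.*

*Proof.* Note that $\omega_n=nG_n/2$. For both kinds of minimizers, (9) and Lemma 11 give
$$h^{-2}\,t_{y(x)}\to\omega_nJ(x)H(x)\quad\text{in measure.}\tag{12}$$
Let $x\in\Omega^\circ$ be a point with a second order Taylor expansion. Then $t_{y(x)}=O(h^2)$, and over $B(x,Ch)$ the front is within $o(h^2)$ of the graph of the Taylor polynomial. Hence $d(z_{y(x)},F)=|t_{y(x)}|/J(x)+o(h^2)$. Thus $h^{-2}\delta_{y(x)}\to\omega_nH_+(x)$ in measure, and Lemma 5(d) gives (a).

If $W(F)=\infty$, then $F$ is convex and (b) follows from Theorem 1(b). Otherwise $\mu$ has a density in $L^2$. By Lemma 5(b), (c), the function $h^{-2}\delta_{y(x)}$ is bounded by a constant times the Hardy–Littlewood maximal function of this density, which lies in $L^2$. Dominated convergence gives $T(Y)\to\omega_n^2W(F)$ for both kinds of minimizers. The claim for $P_m$ now follows from (4). In the same way, Lemmas 4 and 11 give
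$$h^{-4}\,\mathsf{GD}_2(Y_m,F)^2=\frac1A\int_\Omega\frac{h^n}{w_{y(x)}}\Big(\frac{\delta_{y(x)}}{h^2}\Big)^2J\,dx\ \longrightarrow\ \frac{\omega_n^2\,W(F)}A .$$

For (c), Lemma 5(b), (d) show that $y\in F$ exactly if $t_y\le0$. Therefore
$$\frac{|Y_m\cap F|}m=\frac1A\int_\Omega\frac{h^n}{w_{y(x)}}\,\mathbf 1_{\{t_{y(x)}\le0\}}\,J\,dx,$$
and (12) and Lemma 11 complete the proof. □

For the circularly convex front we have $A=W(F)=\pi/2$. Theorem 2 gives
$$\mathsf{GD}_2(Y_m,F)\sim\frac{\pi^2}{96\,m^2}\approx\frac{0.102808}{m^2},$$
in agreement with the last rows of Table 1 in [5]. Its three-objective counterpart, a convex octant of the unit sphere, also has $A=W(F)=\pi/2$. There
$$\mathsf{GD}_2(Y_m,F)\sim\frac{5\pi}{72\sqrt3\,m}\approx\frac{0.126}{m}.$$

## 5 Conclusions

For convex fronts with regular rim, the analogue $m^{-2/n}$ of the decay observed for the circle holds precisely when the Willmore energy is finite. Singular curvature always slows the decay, at worst to $m^{-3/(2n)}$, because optimal cells cannot avoid it. For three objectives and the fronts of Theorem 2, the sign of the mean curvature takes the place of the distinction between concave and convex. If $H<0$ almost everywhere, all but $o(m)$ points of an optimal archive are Pareto optimal, even on a saddle. If $H>0$ almost everywhere, all but $o(m)$ are dominated.

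The results are asymptotic and restricted to $p=2$. For four or more objectives we have obtained rates but no constants, since our argument for the constant needs the covariance of typical optimal cells. Other values of $p$, and rims with cusps or re-entrant corners, are not treated here.
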